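# Tracking Drifting Concepts at the Optimal Rate by Approximately Minimizing Disagreements

Claude

*Autonomous unpublished manuscript*

## Abstract

A target concept from a class of VC-dimension $d$ moves by at most $\Delta$ between random examples, and we wish to predict its values with mistake probability $\epsilon$. Helmbold and Long showed that a subroutine which minimizes disagreements to within a factor $k$ suffices for this when $\Delta$ is of order $\epsilon^2/(k(d+k)\ln\frac1\epsilon)$. They deduced a polynomial time tracker for properly PAC learnable classes, for $\Delta$ of order $\epsilon^2/(d^2\ln\frac1\epsilon)$.

We determine, up to constant factors, how much drift can be tolerated using such a subroutine. Suppose the tracker may make $R$ calls per trial and must be accurate after $R$ trials, where $R$ is at least a constant times $d/\epsilon$. Then the answer is
$$\frac{\epsilon^2}{d}\,\min\Big\{1,\ \frac1k+\frac{\ln R}{d}\Big\}.$$
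In particular, the two rates above improve to $\epsilon^2/(kd)$ and $\epsilon^2\min\{d,\ln\frac d\epsilon\}/d^2$. Our algorithms succeed even if the distribution also drifts and the adversary reacts to the examples. The matching impossibility result holds for a fixed distribution and targets chosen in advance. We also give a tracker with mistake probability $O(\sqrt{kd\Delta})$ that is told neither $\Delta$ nor $k$.

## 1 Introduction

The Red Queen tells Alice that one has to run as fast as one can just to stay in the same place. A learner in a changing world is in a similar position, since its old observations go stale as quickly as new ones arrive. If it can fit its observations only approximately, it runs more slowly still. How fast may the world move before such a learner falls behind?

Helmbold and Long (1994) made this question precise. On trial $t$, a point $x_t$ is drawn from an unknown distribution $D$, and the learner predicts $f_t(x_t)$ before seeing it. The targets $f_t$ belong to a class $\mathcal H$ of VC-dimension $d$, and consecutive targets differ with probability at most $\Delta$. The learner has a *$k$-minimizer*: a subroutine which returns a member of $\mathcal H$ having at most $k$ times the least possible number of disagreements with a given sample. Their main theorem shows that applying this subroutine to the recent examples gives mistake probability $\epsilon$ when
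$$\Delta\le \frac{c\,\epsilon^2}{k(d+k)\ln(1/\epsilon)}. \tag{1.1}$$

We prove the following.

- A vote among a few outputs of the subroutine tolerates drift $c\epsilon^2/(kd)$ (Theorem 4 and Corollary 5). The number of voters is independent of $d$ and $k$, and grows more slowly than any fixed iterate of the logarithm of $1/\epsilon$.
- The corresponding mistake probability, $O(\sqrt{kd\Delta})$, is attainable without knowing $\Delta$ or $k$ (Theorem 6).
- With $R$ calls per trial, drift $c(\epsilon^2/d)\min\{1,\,1/k+(\ln R)/d\}$ can be tolerated (Corollary 8). Hence every properly PAC learnable class can be tracked in polynomial time at drift $c\epsilon^2\min\{d,\ln(d/\epsilon)\}/d^2$ (Corollary 9).
- No tracker that sees $\mathcal H$ only through the subroutine, makes $R$ calls per trial, and is accurate after $R$ trials can do better by more than a constant factor (Theorem 10).

The first result improves (1.1) by the factor $(1+k/d)\ln(1/\epsilon)$. The polynomial time result improves that of Helmbold and Long by the factor $\ln(1/\epsilon)\min\{d,\ln(d/\epsilon)\}$. For $k\le d$ and moderate $\epsilon$ these gains are logarithmic, and Theorem 10 shows that they are all that such a reduction can gain. Our positive results also hold against a stronger adversary, who may move $D$ and may decide each move after seeing the earlier examples.

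The main difficulty comes from this adversary. Voting removes logarithms from error bounds because voters trained on independent data seldom err in the same place. Here the adversary can use the data of one voter to influence the data of another. The influence, however, runs only forward in time. We arrange the voters in a tree so that the analysis only ever tests later examples against the errors of earlier voters. This costs a little of the voting margin at each level of the tree, and we let the branching factor grow so that the costs have a small sum.

Long (1999) showed that drift $c\epsilon^2/d$ can be tolerated when computation is unrestricted, even if the distribution moves. Thus for $k=1$ and a sequence chosen in advance, our rate is his. His algorithm uses a one-inclusion graph, and is not a reduction to approximate minimization. Hanneke, Kanade and Yang (2015) adapt to unknown drift using exact optimization over $\mathcal H$. For constant drift they obtain error of order $\sqrt{d\Delta\ln(1/(d\Delta))}$, with high probability. Theorem 6 borrows their idea of shortening the window when too many disagreements appear, and removes the logarithm from the resulting mistake probability.

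Both that paper and Ma, Cao, Diakonikolas and Diakonikolas (2026) cite the reduction of Helmbold and Long as the known polynomial time guarantee for arbitrary distributions. They give better algorithms for halfspaces under a uniform distribution and under a margin assumption, respectively. Helmbold and Long themselves report that Long's thesis sharpens their approximation factor while leaving it linear in $d$. Drifting distributions were introduced by Bartlett (1992), and adversaries who watch the examples by Kuh, Petsche and Rivest (1990, 1991).

Our vote descends from the work of Simon (2015) and Hanneke (2016) on fixed targets. From them we take the idea of measuring one hypothesis on the error region of others, and from Hanneke the recursion. The closest construction is that of Asilis, Høgsgaard and Velegkas (2025), who split the sample recursively into disjoint blocks and run exact minimizers on independent, identically distributed noisy examples. Larsen, Pabbaraju and Shetty (2026) show that votes of this general kind can lose a logarithmic factor when an adversary sees the whole sample, adds a few examples, and the result is shuffled. Our use of the order of arrival avoids this obstacle.

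In Section 4 we use the random subsampling of Kearns and Li (1988) and Abe and Watanabe (1992), as Helmbold and Long did. Limits on learners that see a class only through an optimization subroutine have been proved in other models, for instance by Attias, Hanneke and Ramaswami (2025) for online learning.

## 2 Notation and Preliminaries

We write $\log$ for the logarithm to base 2, and $\ln^* a$ for the number of applications of $\ln$ needed to bring $a$ down to at most 1. The letters $c$ and $C$ denote positive absolute constants which may change between statements. All sets that arise are assumed measurable. Throughout, $0<\epsilon\le1/2$, and $\mathcal H$ is a class of $\{0,1\}$-valued functions on $X$ with VC-dimension at most $d$. The integer $d\ge1$ is known to the learner.

An *$\mathcal H$-distribution* is the law $P$ of an example $(x,f(x))$, where $f\in\mathcal H$ and $x$ has some distribution $D$. Let $\mathbf{er}_P(g)=P\{(x,y):g(x)\ne y\}$, and let $\|P-P'\|=\sup_A|P(A)-P'(A)|$.

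Before trial $t$, an *adaptive adversary* sees all earlier examples and predictions. It then chooses an $\mathcal H$-distribution $P_t$ with $\|P_t-P_{t-1}\|\le\Delta$, from which the $t$th example is drawn. An *oblivious adversary* fixes one distribution $D$ and all the targets in advance. In that case $\|P_t-P_{t-1}\|=D\{f_t\ne f_{t-1}\}$, which is the model of Helmbold and Long. A strategy *$(\epsilon,\Delta)$-tracks $\mathcal H$ after $m$ trials* if, against every adversary of the stated kind, its mistake probability on each trial $T>m$ is at most $\epsilon$.

We allow $1\le k\le\infty$, with $\infty\cdot0=0$. Thus an $\infty$-minimizer need only return a consistent member of $\mathcal H$ when there is one. The output of a minimizer depends only on its input and on fresh random bits.

We assume that the minimizer always succeeds. If it succeeds only with probability $1/2$, and a prediction uses $Q$ calls, repeat each call $\lceil\log(2Q/\epsilon)\rceil$ times and keep the best answer. Except with probability $\epsilon/2$, the prediction then agrees with that obtained from a minimizer that always succeeds. So only the constants in our drift bounds change.

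A *black-box tracker with budget $R$* is given $X,\epsilon,d,k$ and $R$, but not $\mathcal H$. On each trial it may call a $k$-minimizer at most $R$ times, on arbitrary finite samples, and may evaluate the returned functions anywhere. Its other computation is unrestricted. It *tolerates* drift $\Delta$ if it $(\epsilon,\Delta)$-tracks $\mathcal H$ after $R$ trials, for every $\mathcal H$ of VC-dimension at most $d$ and every $k$-minimizer for $\mathcal H$.

It is convenient to regard drift as damage done to a stationary sample. A *$P$-stream* is a random sequence of pairs of examples $(z_1,e_1),\dots,(z_n,e_n)$ in which each $z_i$ has law $P$ and is independent of all earlier pairs. Algorithms see only the $e_i$. Position $i$ is *spoiled* if $e_i\neq z_i$. The subsequence of a $P$-stream at any fixed set of positions is again a $P$-stream.

Say that random examples $e_1,\dots,e_n$ *deviate from $P$ by at most $\mu$* if there are numbers $\eta_i$ with $\sum_i\eta_i\le\mu$ such that the law of $e_i$ given $e_1,\dots,e_{i-1}$ is always within $\eta_i$ of $P$.

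**Lemma 1:** *Examples that deviate from $P$ by at most $\mu$ can be realized as the visible part of a $P$-stream whose number $K$ of spoiled positions satisfies $\mathbf E K\le\mu$ and $\mathbf E\, e^{\lambda K}\le\exp((e^\lambda-1)\mu)$ for all $\lambda\ge0$.*

**Proof:** Given the earlier pairs, draw $(z_i,e_i)$ from a maximal coupling of $P$ with the law of $e_i$ given $e_1,\dots,e_{i-1}$. Position $i$ is then spoiled with conditional probability at most $\eta_i$. Both bounds follow by taking conditional expectations one position at a time. □

We also need a uniform convergence bound inside a region $U$. It is a variant of the bound of Blumer, Ehrenfeucht, Haussler and Warmuth (1989), localized as in Simon (2015) and Hanneke (2016). The proof is the usual double sampling argument.

**Lemma 2:** *Fix $f\in\mathcal H$, $U\subseteq X$ and $s\ge d$, and draw $n$ points independently from $D$. With probability at least $1-e^{-s}$, every $h\in\mathcal H$ that differs from $f$ on at most $s$ of the draws satisfies*
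$$D(\{h\ne f\}\cap U)\le\frac{36s}{n}\ln\Big(e+\frac{nD(U)}s\Big). \tag{2.1}$$

**Proof:** Put $u=nD(U)/s$ and $t=36s\ln(e+u)$. The sets $E=\{h\neq f\}\cap U$ form a family of VC-dimension at most $d$. If $nD(E)>t$, then by Chebyshev's inequality a second sample of size $n$ has at least $t/2$ points in $E$ with probability at least $1/2$. So the probability of failure is at most twice the probability that some $E$ contains at most $s$ points of the first sample and at least $t/2$ of all $2n$ points.

Fix the $2n$ points, and for each $i$ independently swap the $i$th points of the two samples with probability $1/2$. Suppose $E$ contains $r\ge t/2$ of the points, of which $N$ end up in the first sample. A pair with one point in $E$ contributes a factor $3/4$ to $\mathbf E\,2^{-N}$, and a pair with two contributes $1/2\le(3/4)^2$. Hence
$$\mathbf{Pr}(N\le s)\le2^s(3/4)^{r}\le 2^s(e+u)^{-5s}.$$
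If $M$ of the $2n$ points lie in $U$, Sauer's lemma leaves at most $\sum_{i\le d}\binom Mi$ sets to consider. The expectation of this number is at most
$$\sum_{i\le d}\frac{(2us)^i}{i!}\le (e(1+2u))^s\le(e+u)^{2s}.$$
The probability of failure is therefore at most $2\cdot2^s(e+u)^{-3s}\le(4/e^3)^s\le e^{-s}$. □

## 3 Voting in order of arrival

In this section we show that a small vote among approximate minimizers tolerates drift of order $\epsilon^2/(kd)$. The algorithm is given in Figure 3.1. It uses the branching factors $b_j=2^{j+3}$.

> **Algorithm Vote**
>
> *Input:* examples $e_1,\dots,e_n$, oldest first. *Uses:* a $k$-minimizer.
>
> 1. Build a tree of depth $L=\ln^*(n/d)$ in which each node at depth $j<L$ has $b_j$ ordered children. Give the root the real interval $(0,n]$.
> 2. Suppose a node at depth $j<L$ has interval $I$. Cut $I$ into $2b_j$ equal half-open pieces. Going from left to right, give each child $w$ two consecutive pieces: first its *block* $B_w$, then its *interval* $I_w$.
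> 3. For each leaf, call the minimizer on the examples whose positions lie in the blocks on the path from the root to that leaf.
> 4. Return the majority vote of the resulting hypotheses, breaking ties arbitrarily.
>
> Figure 3.1: Algorithm Vote

Vote makes $\prod_{j<L}b_j=2^{L(L+5)/2}$ calls. Let $C_0=2^{24}$; we have not tried to make the constants small.

**Lemma 3:** *Let $P$ be an $\mathcal H$-distribution, and let $g$ be the output of Vote on a $P$-stream of length $n$ with $K$ spoiled positions. For $1\le k\le\infty$ and every $s\ge d$,*
$$\mathbf{Pr}\big(\mathbf{er}_P(g)>C_0s/n\ \text{ and }\ (k+1)K\le s\big)\le e^{-3s}. \tag{3.1}$$

**Proof:** Let $P$ be given by $D$ and $f$. Fix the random bits used by each call; they are independent of the stream. Let $\nu_j$ be the length of an interval at depth $j$, so that $\nu_0=n$ and $\nu_{j+1}=\nu_j/(2b_j)$. Put $\theta_j=\frac14+2^{-j-2}$. Then $\theta_0=\frac12$ and $\theta_j=\theta_{j+1}+1/b_j$.

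For a node $v$ at depth $j$, let $A_v$ be the set of points at which at least a fraction $\theta_j$ of the leaf hypotheses in the subtree of $v$ differ from $f$. All errors of $g$ lie in $A_{\rm root}$. For a node $w$ other than the root, let $U_w$ be the union of the sets $A_{w'}$ over the siblings $w'$ to the left of $w$.

Suppose a point belongs to $A_w$ for at most one child $w$ of $v$. Then the fraction of leaves below $v$ that err on it is less than $\theta_{j+1}+1/b_j=\theta_j$. Consequently
$$A_v\subseteq\bigcup_{w\text{ a child of }v}(A_w\cap U_w). \tag{3.2}$$

Every example used by a leaf in the subtree of a left sibling of $w$ precedes $B_w$. So $U_w$ is determined by the pairs before $B_w$, and the examples $z_i$ with $i\in B_w$ are independent of it. Let $w$ have depth $j+1$, and apply Lemma 2 conditionally, with $b_js$ in place of $s$. With probability at least $1-e^{-b_js}$, every $h\in\mathcal H$ that disagrees with at most $s$ of these $z_i$ satisfies
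$$D(\{h\ne f\}\cap U_w)\le\frac{72\,b_js}{\nu_{j+1}}\ln\Big(e+\frac{\nu_{j+1}D(U_w)}{b_js}\Big). \tag{3.3}$$
Here we used $\lfloor\nu_{j+1}\rfloor\ge\nu_{j+1}/2$ of the positions in $B_w$ if $\nu_{j+1}\ge1$. Otherwise (3.3) is trivial.

There are $2^{(j+1)(j+6)/2}\le e^{b_j/2}$ nodes at depth $j+1$. Hence the statement (3.3) holds at all nodes, except with probability at most $\sum_{j\ge0}e^{-b_js/2}\le e^{-3s}$. Assume that it does, and that $(k+1)K\le s$. It remains to show that $D(A_{\rm root})\le C_0s/n$.

The function $f$ has at most $K$ disagreements with the sample of any leaf, so the hypothesis of that leaf has at most $kK$. This hypothesis therefore disagrees with at most $(k+1)K\le s$ of the corresponding $z_i$. Thus (3.3) applies to every leaf hypothesis in the subtree of $w$. At each point of $A_w$, at least a quarter of these hypotheses err. Averaging over them shows that $D(A_w\cap U_w)$ is at most four times the right side of (3.3).

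Let $a_j$ be the maximum of $\nu_jD(A_v)/s$ over nodes $v$ at depth $j$. For $w$ at depth $j+1$ we have $\nu_{j+1}D(U_w)\le b_js\,a_{j+1}$. Summing over the $b_j$ children in (3.2) gives
$$a_j\le576\,b_j^3\ln(e+a_{j+1}). \tag{3.4}$$
Put $u_j=\max\{1,a_j/(2^{12}b_j^4)\}$. Then $e+a_{j+1}\le2^{17}b_j^4u_{j+1}$, and $\ln(2^{17}b_j^4)\le3b_j$ because $b_j\ge8$. By (3.4),
$$\frac{a_j}{2^{12}b_j^4}\le\frac{576}{4096}\Big(3+\frac{\ln u_{j+1}}{b_j}\Big)\le\frac{1+\ln u_{j+1}}2 .$$
So $u_j\le\max\{1,\ln u_{j+1}\}$. Since $u_L\le\max\{1,n/d\}$, the choice of $L$ gives $u_0=1$. Therefore $a_0\le2^{12}\cdot8^4=C_0$. □

We can now prove the main result of this section.

**Theorem 4:** *Let $k<\infty$. If $n$ examples deviate from an $\mathcal H$-distribution $P$ by at most $\mu$, then the output $g$ of Vote satisfies*
$$\mathbf E\,\mathbf{er}_P(g)\le\frac{2C_0(d+k\mu)}n. \tag{3.5}$$

**Proof:** Use the stream of Lemma 1, and let $Z=n\,\mathbf{er}_P(g)/C_0$. By Lemma 3, for $s\ge d$,
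$$\mathbf{Pr}(Z>s)\le e^{-3s}+\mathbf{Pr}((k+1)K>s).$$
Integrating gives $\mathbf EZ\le d+1+(k+1)\mu\le 2(d+k\mu)$. □

For an oblivious adversary we may take $P=P_{n+1}$. The mistake probability on trial $n+1$ is then at most $\epsilon$ whenever
$$n\ge \frac{4C_0d}{\epsilon}\qquad\text{and}\qquad\sum_{i\le n}D\{f_i\ne f_{n+1}\}\le \frac{n\epsilon}{4C_0k}.$$
Up to constants, the second condition is that of Theorem 3 of Helmbold and Long. The first replaces their requirement that $n$ be of order $((d+k)/\epsilon)\ln(1/\epsilon)$.

**Corollary 5:** *Let $k<\infty$ and $m=\lceil8C_0d/\epsilon\rceil$. If*
$$\Delta\le\frac{c\,\epsilon^2}{kd}, \tag{3.6}$$
*then applying Vote to the last $m$ examples $(\epsilon,\Delta)$-tracks $\mathcal H$ after $m$ trials against adaptive adversaries. It makes $2^{O((\ln^*(1/\epsilon))^2)}$ calls per trial.*

**Proof:** Consider a trial $T>m$. Condition on everything up to and including the adversary's choice of $P=P_{T-m}$. Each of $P_{T-m},\dots,P_T$ is within $m\Delta$ of $P$. The law of an example given its predecessors in the window is a mixture of such distributions, so the window deviates from $P$ by at most $m^2\Delta$. The mistake probability is
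$$\mathbf E\,\mathbf{er}_{P_T}(g)\le\mathbf E\,\mathbf{er}_P(g)+m\Delta\le\frac{2C_0d}m+(2C_0k+1)m\Delta .$$
This is at most $\epsilon$ when $c$ is small enough. □

The window can also be chosen from the data. To predict on trial $T$, give the example of trial $T-a$ the *age* $a$. For $j\ge0$, divide the examples with ages $2^{j+1}-1,\dots,2^{j+2}-2$ into an older half $V_j$ and a younger half $S_j$, each of size $2^j$. Let $r=54C_0d$.

Start with an arbitrary hypothesis, called the *incumbent*. Go through the stages $j$, from the largest for which the examples exist down to 0. At stage $j$, if the incumbent has at least $r$ disagreements with $V_j$, replace it by the output of Vote on $S_j$. Predict with the last incumbent.

**Theorem 6:** *Let $k<\infty$ and $1\le m<T$. Suppose an adaptive adversary always keeps $P_{T-m},\dots,P_T$ within $\eta$ of one another. Then the tracker just described, whose only parameter is $d$, errs on trial $T$ with probability at most $C(d/m+k\eta)$. In particular, under drift $\Delta>0$ its mistake probability is $O(\sqrt{kd\Delta})$ on every trial $T>\lceil\sqrt{d/(k\Delta)}\,\rceil$.*

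**Proof:** Let $J\ge 0$ be the largest integer with $2^J\le\min\{m/4,\ d/(k\eta)\}$. If there is none, the bound is trivial. It suffices to prove a bound of $O(d/2^J)$. Note that $\eta\le k\eta\le d/2^j$ for all $j\le J$.

The random bits used on trial $T$ are independent of the earlier trials. We may therefore imagine that the stages are carried out, unseen by the adversary, as their examples arrive. Condition on everything before the first example of $V_J$ is drawn, and let $P$ be the distribution of that example. All errors below are measured with respect to $P$.

Suppose a hypothesis with error $p$ is fixed before $V_i$ arrives, where $i\le J$, and let $N_i$ be its number of disagreements with $V_i$. Each example disagrees with it with conditional probability between $p-\eta$ and $p+\eta$. Markov's inequality applied to $N_i(N_i-1)$ gives $\mathbf{Pr}(N_i\ge r)\le2(2^iq)^2$, where $q=(p+\eta)/r$. Using this when $2^i\le1/q$, and the bound 1 otherwise, we obtain
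$$\sum_i2^{-i}\,\mathbf{Pr}(N_i\ge r)\le 4q+2q=\frac{6(p+\eta)}r. \tag{3.7}$$

We prove two claims by induction on $j\le J$. Each holds conditionally on any history up to the moment described.

(a) If the incumbent at the end of stage $j$ has error $p$, the expected final error is at most $2p+\eta$.

(b) If the test on $V_j$ has just called for a replacement, the expected final error is at most $9C_0d/2^j$.

For (a), the incumbent either survives to the end or is replaced at some stage $i<j$, which requires $N_i\ge r$. By (b) for these stages and (3.7), the expected final error is at most $p+9C_0d\cdot6(p+\eta)/r=2p+\eta$. For (b), Theorem 4 with $\mu=2^j\eta$ shows that the new incumbent has expected error at most $4C_0d/2^j$. Claim (a) then bounds the expected final error by $(8C_0+1)d/2^j$.

Now let $p$ be the error of the incumbent entering stage $J$. We claim that
$$p\,\mathbf{Pr}(N_J<r)\le4r/2^J.$$
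This is clear if $p\le4r/2^J$. Otherwise $p-\eta\ge p/2$, so $N_J$ stochastically dominates a binomial variable with mean $2^Jp/2\ge2r$. The Chernoff bound gives $\mathbf{Pr}(N_J<r)\le e^{-2^Jp/16}\le16/(2^Jp)$, and the claim follows.

By (a) and (b), the expected final error is at most $(9C_0d+8r)/2^J+\eta$. Passing from $P$ to $P_T$ adds at most $\eta$, for a total of $O(d/2^J)$. For the last assertion of the theorem, take $m=\lceil\sqrt{d/(k\Delta)}\,\rceil$ and $\eta=m\Delta$, noting that there is nothing to prove if $k\Delta>1$. □

## 4 Tolerating more drift with more calls

When $k$ is large, a few spoiled examples can make the minimizer useless. In this section we spend additional calls looking for a subsample that has none. Algorithm Search (Figure 4.1) charges each candidate for its place in the list, so that a long list does no harm when a good candidate comes early.

> **Algorithm Search**
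>
> *Input:* examples $e_1,\dots,e_{3n}$, oldest first, and a number $R\ge1$. *Uses:* an $\infty$-minimizer.
>
> 1. For $j=1,\dots,\lceil\sqrt R\,\rceil$, independently choose a uniformly random set of $n$ of the first $2n$ positions. Run Vote on these examples, in their original order, obtaining $g_j$.
> 2. Let $N_j$ be the number of disagreements of $g_j$ with the last $n$ examples.
> 3. Return a $g_j$ that minimizes $N_j+2\log j$.
>
> Figure 4.1: Algorithm Search

**Theorem 7:** *Suppose $3n$ examples deviate from an $\mathcal H$-distribution $P$ by at most $\mu\le\min\{d,\ln R\}/3000$. Then the output $g$ of Search satisfies*
$$\mathbf E\,\mathbf{er}_P(g)\le\frac{9C_0d}n+\frac{242}R. \tag{4.1}$$

**Proof:** Use the stream of Lemma 1. Let $K$ be its number of spoiled positions, and $K'$ the number among the first $2n$. Let $p_j=\mathbf{er}_P(g_j)$. Call a subsample *clean* if it has no spoiled position. We first identify a good candidate, and then compare the output with it.

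By Lemma 1 with $\lambda=8$,
$$\mathbf{Pr}(K'>\tfrac14\ln R)\le e^{3000\mu}R^{-2}\le 1/R .$$
Also $\mathbf{Pr}(K'>n/2)\le2d/n$, by Markov's inequality. Given a stream for which neither event occurs, the subsamples are clean independently, each with probability
$$\prod_{l=0}^{K'-1}\frac{n-l}{2n-l}\ \ge\ 3^{-K'}\ \ge\ R^{-0.3}. \tag{4.2}$$
The probability that none is clean is then at most $\exp(-R^{0.2})\le120/R$.

Let $F$ be the event that $K'>\min\{\frac14\ln R,\,n/2\}$ or that no subsample is clean. We have shown that $\mathbf{Pr}(F)\le121/R+2d/n$. Define $i=1$ on $F$, and otherwise let $i$ be the index of the first clean subsample. By (4.2), the mean of $i$ given the stream is at most $3^{K'}$. Jensen's inequality yields
$$\mathbf E\ln i\le\mathbf E\log i\le2\mu\le2d. \tag{4.3}$$

The positions of each subsample are chosen independently of the stream. Given these positions, the subsample is a $P$-stream, and Lemma 3 applies to it. A union bound over the indices $j\le e^s$ shows that, for $s\ge d$,
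$$\mathbf{Pr}(\bar F\text{ and }p_i>C_0s/n)\le\mathbf{Pr}(\ln i>s)+e^{-2s}.$$
Integrating and using (4.3),
$$\mathbf E\,p_i\le\mathbf{Pr}(F)+\frac{C_0(d+2d+1)}n\le\frac{121}R+\frac{(4C_0+2)d}n. \tag{4.4}$$

Let $N_j'$ count the disagreements of $g_j$ with $z_{2n+1},\dots,z_{3n}$, so that $|N_j-N_j'|\le K$. Condition on the first $2n$ pairs and on all the random bits. This fixes $i$ and every $g_j$, and makes $N'_j$ binomial with parameters $n$ and $p_j$. The conditional mean of $2^{-N_j'}$ is $(1-p_j/2)^n\le2^{-np_j/2}$. Therefore
$$\mathbf E\sum_j2^{\,np_j/2-N_j'-2\log j}\le\sum_jj^{-2}<2 .$$
Let $\hat\jmath$ be the index returned. Keeping only its term and applying Jensen's inequality, we get
$$\begin{aligned}
\tfrac n2\,\mathbf E\,p_{\hat\jmath}&\le1+\mathbf E(N'_{\hat\jmath}+2\log\hat\jmath)\\
&\le1+\mathbf E(N_i'+2\log i+2K)\\
&\le n\,\mathbf E\,p_i+7d .
\end{aligned} \tag{4.5}$$
The second line uses the selection rule, and the third uses (4.3). Together, (4.4) and (4.5) give (4.1). □

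**Corollary 8:** *For $1\le k\le\infty$ and every integer $R\ge Cd/\epsilon$, there is a black-box tracker with budget $R$ that tolerates drift*
$$\Delta=\frac{c\,\epsilon^2}d\min\Big\{1,\ \frac1k+\frac{\ln R}d\Big\} \tag{4.6}$$
*against adaptive adversaries.*

**Proof:** Every $k$-minimizer is an $\infty$-minimizer. Apply Search to the last $3n$ examples, where $n=\lceil36C_0d/\epsilon\rceil$. As in Corollary 5, these deviate by at most $9n^2\Delta$ from the distribution at the start of the window.

If $\Delta\le c'\epsilon^2\min\{d,\ln R\}/d^2$ for a small constant $c'$, Theorem 7 applies. The mistake probability is then at most $\epsilon/4+242/R+3n\Delta\le\epsilon$. Each run of Vote makes $2^{O((\ln^*(1/\epsilon))^2)}=O(\epsilon^{-1/2})$ calls. So for large $C$, both the total number of calls and the window length are at most $R$.

The tracker of Corollary 5 also fits within the budget. Use whichever of the two has the better guarantee. This gives (4.6), since
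$$\max\Big\{\frac1k,\ \min\Big\{1,\frac{\ln R}d\Big\}\Big\}\ge\frac12\min\Big\{1,\frac1k+\frac{\ln R}d\Big\}.\qquad\square$$

Pitt and Valiant (1988) showed that if a class is properly PAC learnable in polynomial time, then there is a randomized polynomial time algorithm which, with probability at least $1/2$, finds a member consistent with a given sample whenever one exists. As usual, hypotheses are assumed to be evaluable in polynomial time. We amplify this algorithm as in Section 2 and take $R$ of order $d/\epsilon$ in Corollary 8.

**Corollary 9:** *A class of VC-dimension at most $d$ that is properly PAC learnable in polynomial time can be $(\epsilon,\Delta)$-tracked against adaptive adversaries whenever*
$$\Delta\le c\,\epsilon^2\min\Big\{\frac1d,\ \frac{\ln(d/\epsilon)}{d^2}\Big\}. \tag{4.7}$$
*The tracker uses polynomial time per trial and stores $O(d/\epsilon)$ examples.*

This applies, for example, to halfspaces under arbitrary distributions. For $\epsilon\le e^{-d}$ it reaches order $\epsilon^2/d$, which Helmbold and Long showed cannot be exceeded for halfspaces even with unlimited computation.

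## 5 Limits on the drift a black-box tracker can tolerate

In this section we show that Corollary 8 is optimal in all four of its parameters. We use one result of Helmbold and Long, their Theorem 13. It states that for every $d$ there is a class of VC-dimension $d$ which no strategy $(\epsilon,\Delta)$-tracks against oblivious adversaries, after any number of trials, if $\epsilon\le e^{-2}$ and $\Delta\ge e^4\epsilon^2/d$.

Here is the idea for the remaining range. Imagine a large town in which each lamp is switched on or off at rare random moments. A clerk has a photograph of the town for each night, and a visitor sees at most one lamp per night. The visitor hands the clerk a description and asks for a picture that fits it about as well as the best photograph does. If the description is short, the clerk draws a picture to match. If it is long, most of it consists of guesses or of observations far from any given night, so every photograph contradicts a fair part of it. A crude drawing is then good enough. The clerk never has to show a photograph, and the visitor learns nothing about the next lamp.

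**Theorem 10:** *Let $\epsilon\le e^{-2}$ and $1\le k\le\infty$, and let $R\ge d/\epsilon$ be an integer. No black-box tracker with budget $R$ tolerates drift*
$$\Delta\ge\frac{2^{20}\epsilon^2}d\min\Big\{1,\ \frac1k+\frac{\ln R}d\Big\}, \tag{5.1}$$
*even against oblivious adversaries.*

**Proof:** Put $\beta=1/k+(\ln R)/d$. If $\beta>1/640$, then (5.1) implies $\Delta\ge e^4\epsilon^2/d$, and the result just quoted applies. So assume $\beta\le1/640$. Since $\ln R\ge1$, we have $d\ge1/\beta\ge640$. Also $\ln R\le d/640$. Set
$$T=R+1,\qquad r=\lfloor d/2\rfloor,\qquad\tau=\frac d{400\epsilon},\qquad\rho=\frac{320\beta}\tau .$$
Then $\tau\ge1$ and $\rho\le1/2$.

*The class and the targets.* Let $X=\{0,1,\dots,N\}$, where $N$ is large. Terms written $o(1)$ tend to zero as $N\to\infty$, uniformly over trackers. The distribution $D$ gives probability $1-4\epsilon$ to the point 0 and spreads the rest uniformly over the other points.

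Choose $f_1,\dots,f_T$ at random as follows. All of them vanish at 0. Independently for each $x\ne0$, the bit $f_1(x)$ is a fair coin, and at each later step it is flipped with probability $\rho$. After trial $T$ the target stays fixed. By the law of large numbers, with probability $1-o(1)$ every step has drift at most
$$8\epsilon\rho=1024000\,\epsilon^2\beta/d\le\Delta. \tag{5.2}$$

Let $\mathcal G$ consist of the indicator functions of subsets of $\{1,\dots,N\}$ of size at most $r$, and let $\mathcal H=\mathcal G\cup\{f_1,\dots,f_T\}$. On any $d+1$ points, $\mathcal H$ has at most $\sum_{i\le r}\binom{d+1}i+T\le2^d+T<2^{d+1}$ patterns. So its VC-dimension is at most $d$.

*The minimizer.* For a sample $S$, let $g_S$ minimize disagreements within $\mathcal G$, with ties broken by a fixed rule. Our minimizer returns $g_S$ if that is a legal answer for a $k$-minimizer for $\mathcal H$. Otherwise it returns an exact minimizer over $\mathcal H$.

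We give a sufficient condition for $g_S$ to be legal. For $x\ne0$, let $y(x)$ be the more frequent label of $x$ in $S$, with $y(x)=0$ in case of a tie. Let the *weight* of $x$ be the absolute difference between its two label counts. List all the nonzero points as $u_1,\dots,u_N$, with weights $w_1\ge\dots\ge w_N$, breaking ties by a fixed rule. Every $h\in\mathcal H$ has exactly
$$c_S+\sum_{i:\,h(u_i)\ne y(u_i)}w_i$$
disagreements with $S$, where $c_S\ge0$ does not depend on $h$. Put $W=\sum_{i>r}w_i$. Some member of $\mathcal G$ agrees with $y$ on $u_1,\dots,u_r$, so $g_S$ has at most $c_S+W$ disagreements.

Let $M_{t,j}$ be the number of points among $u_1,\dots,u_j$ at which $f_t$ differs from $y$. Call $S$ *safe* if $M_{t,j}\ge\beta j$ for all $t\le T$ and $r<j\le N$. If $S$ is safe, then summing by parts with $w_{N+1}=0$ shows that the number of disagreements of $f_t$ is
$$c_S+\sum_{j}(w_j-w_{j+1})M_{t,j}\ \ge\ c_S+\beta\sum_{j>r}(w_j-w_{j+1})(j-r)\ =\ c_S+\beta W. \tag{5.3}$$
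For finite $k$ we have $k\beta\ge1$, so $g_S$ is legal. For $k=\infty$, a consistent $f_t$ forces $c_S=W=0$, and again $g_S$ is legal.

*An ideal run.* Run the tracker for $T$ trials on points $x_1,\dots,x_T$, answering every call $S$ with $g_S$, whether legal or not. If all calls in this ideal run are safe, it coincides with the real run that uses the same targets, points and random bits.

In the ideal run, the calls and the last prediction are functions of the tracker's *view*, which consists of its random bits, the $T$ points, and the first $T-1$ labels. If $x_T$ is nonzero and has not appeared before, then $f_T(x_T)$ is a fair coin given the view. Hence the ideal run errs on trial $T$ with probability at least $2\epsilon-o(1)$.

Call the view *regular* if no nonzero point is drawn twice and, for each $t\le T$, at most $d/4$ indices $i$ have both $|i-t|<\tau$ and $x_i\ne0$. The first condition fails with probability $o(1)$. For fixed $t$, the count in the second is binomial with mean at most $4\epsilon(2\tau+1)\le d/25$. By the Chernoff bound, it exceeds $d/4$ with probability at most $(4e/25)^{d/4}\le2^{-d/4}\le R^{-2}$. So the view is regular except with probability $2/R+o(1)$.

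Condition on a regular view. This fixes all the calls, of which there are at most $RT$. The sequences $(f_t(x))_{t\le T}$ remain independent for different $x$, and at most one entry of each has been observed. Fix a call $S$ and a time $t$.

If the label of a point $x\neq0$ has not been observed, then $f_t(x)$ is a fair coin. If it was observed at time $i$, then $f_t(x)$ differs from the observed label with probability $\frac12(1-(1-2\rho)^{|t-i|})$. This is so whether $t$ precedes or follows $i$, because $f_i(x)$ is independent of the flips. When $|t-i|\ge\tau$, each of the two values of $f_t(x)$ therefore has probability at least
$$\tfrac12(1-e^{-2\rho\tau})=\tfrac12(1-e^{-640\beta})\ge160\beta. \tag{5.4}$$

Let $j>r$, so that $j>d/2$. By regularity, at least $j-d/4\ge j/2$ of the points $u_1,\dots,u_j$ either were not observed or were observed at least $\tau$ trials away from $t$. Thus $M_{t,j}$ is a sum of independent bits and has mean at least $80\beta j$. The Chernoff bound gives $\mathbf{Pr}(M_{t,j}<\beta j)\le e^{-10\beta j}$. Since $\beta d\ge\ln R$ and $1/\beta\le d\le R$,
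$$\sum_{j>r}e^{-10\beta j}\le\frac{e^{-5\beta d}}{1-e^{-10\beta}}\le\frac{R^{-5}}{5\beta}\le R^{-4}. \tag{5.5}$$
Summing over the calls and the times, some call is unsafe with probability at most $RT^2R^{-4}\le4/R$.

It follows that the drift bound (5.2) holds and the real run errs on trial $T$ with probability at least
$$2\epsilon-6/R-o(1).$$
Since $6/R\le6\epsilon/d<\epsilon/2$, this exceeds $\epsilon$ for large $N$. So there is a fixed choice of $f_1,\dots,f_T$ obeying the drift bound for which the mistake probability exceeds $\epsilon$. This choice determines a class, a $k$-minimizer and an oblivious adversary that defeat the tracker. □

## 6 Conclusions

Corollary 8 and Theorem 10 determine, up to constant factors, the drift that can be tolerated by reducing tracking to approximate minimization of disagreements. A few calls give order $\epsilon^2/(kd)$. Further calls improve this order only once their number is exponential in $d/k$. The optimal rate is unchanged if the adversary may watch the examples and move the distribution.

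Our trackers predict with votes, whereas that of Helmbold and Long predicts with a member of $\mathcal H$. In their model this difference disappears when $k$ is constant. Keep $O(d\epsilon^{-2}\ln(1/\epsilon))$ points from before the window, label them by the vote, and call the minimizer once more. On these points, the answer differs from the current target at most $k+1$ times as often as the vote does. The points are independent of the vote, so uniform convergence (Vapnik and Chervonenkis, 1971) bounds the expected error of the answer by $(k+2)\epsilon$.

Theorem 10 concerns black-box trackers, and does not restrict algorithms that exploit the structure of a particular class. It also uses the bound on the number of initial trials. We leave open whether a bound on memory could take its place. Other open problems are whether a constant number of calls per trial suffices against an adaptive adversary, and whether the constants can be made small enough for practical use.
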